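# A Short Proof of Predictor Specialization in Two-Source Parallel Data Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that at every time step one of two sources is selected, independently of the past, and two predictors compete for the datum it produces. Petridis and Kehagias showed that each predictor specializes in one source, provided the allocation probabilities depend only on the current specialization and satisfy certain positivity and limit conditions. We give a short, self-contained proof of their two theorems under the same conditions. It rests on the fact that upward and downward crossings of a level alternate, together with one elementary law of large numbers. No preliminary proof of transience is needed, and no comparison with auxiliary processes.

## 1 Introduction

Suppose that a switching time series is to be segmented by predictive modules which are trained on line, without labels. Petridis and Kehagias [1] modeled the competition of two modules for the data of two sources by a random walk $X(t)$ on the integers. Under conditions A1 and A2 below they obtained two theorems: the walk tends to $+\infty$ or to $-\infty$, and the data held by each module become asymptotically pure. The proof outlined in [1] has two stages. First the walk is shown to be transient; then the allocation counts are compared with specially constructed Bernoulli sequences. The same authors treat data allocation at greater length in [2, 3], which we have not been able to consult.

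Standard tools shorten this route. The shortest version known to us constructs the bounded harmonic function behind the classical transience criterion for birth-and-death chains [4]. It then applies the martingale convergence theorem to obtain transience, and finishes with the martingale strong law. Alternatively, one may apply to $|X(t)|$ a much more general theorem of Menshikov and Wade [5, Theorem 2.4 with $\beta=0$], which gives $|X(t)|/t\to1$. Earlier birth-and-death cases of that theorem, due to Pakes and to Voit, are described in [5, Section 3.1].

In this paper we remove the transience stage. It is enough to know that the walk spends a *vanishing fraction of time* at each state, and this weaker fact follows from counting crossings. It yields $|X(t)|/t\to1$ directly, and both theorems can be read off from that limit.

The ingredients are classical. Balancing the crossings of a level is standard in queueing theory [6]. Replacing increments by their conditional means is the Doob decomposition, also used in [5]. The law of large numbers is proved here by Rajchman's argument [7, Theorem 5.1.2]. Our contribution is the way they are combined; none of the cited results is assumed.

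## 2 Parallel Data Allocation

At time $t=1,2,\dots$, source $Z(t)\in\{1,2\}$ produces an observation, which is awarded to module $W(t)\in\{1,2\}$. In the algorithm of [1] the winner is the module with the smaller prediction error, and it is then retrained. Only $Z$ and $W$ enter the analysis. We write $\mathcal F_t$ for the $\sigma$-field generated by their values up to time $t$.

Let $N_{ij}(t)$ be the number of times $s\le t$ at which $Z(s)=i$ and $W(s)=j$. The *specialization* is

$$X(t)=N_{11}(t)+N_{22}(t)-N_{12}(t)-N_{21}(t).$$

Thus $X(0)=0$, and $X$ moves up by one when $W(t)=Z(t)$ and down by one otherwise. Since the four counts add up to $t$,

$$N_{12}(t)+N_{21}(t)=\frac{t-X(t)}2,\qquad N_{11}(t)+N_{22}(t)=\frac{t+X(t)}2. \tag{1}$$

## 3 Convergence

**Two sources.** Fix $\pi_1,\pi_2>0$ with $\pi_1+\pi_2=1$, and functions $f,g:\mathbb Z\to[0,1]$. The model is

$$\Pr(Z(t)=i\mid\mathcal F_{t-1})=\pi_i, \tag{2}$$

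$$\Pr(W(t)=1\mid\mathcal F_{t-1},Z(t))=\begin{cases}f(X(t-1))&\text{if }Z(t)=1,\\ g(X(t-1))&\text{if }Z(t)=2.\end{cases} \tag{3}$$

The conditioning on the past is left implicit in [1], where it underlies the assertion that $X$ is Markovian. The conditions on $f$ and $g$ are those of [1].

**A1** $f(n)>0$ for all $n$, $\quad\lim_{n\to-\infty}f(n)=0$, $\quad\lim_{n\to+\infty}f(n)=1$.

**A2** $g(n)>0$ for all $n$, $\quad\lim_{n\to-\infty}g(n)=1$, $\quad\lim_{n\to+\infty}g(n)=0$.

Given the past, $X$ moves up or down from state $n$ with respective probabilities

$$p_n=\pi_1f(n)+\pi_2(1-g(n)),\qquad q_n=1-p_n=\pi_1(1-f(n))+\pi_2g(n).$$

By A1 and A2 these are positive, with $p_n\to1$ as $n\to+\infty$ and $q_n\to1$ as $n\to-\infty$. Let $E_+$ and $E_-$ denote the events $\{X(t)\to+\infty\}$ and $\{X(t)\to-\infty\}$.

**Theorem 1** (Petridis and Kehagias). *Under (2), (3), A1 and A2,*

$$\text{(i)}\ \ \Pr\big(|X(t)|\to\infty\big)=1,\qquad\text{(ii)}\ \ \Pr(E_+)+\Pr(E_-)=1.$$

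So the system settles on one of the two ways of matching modules with sources.

**Theorem 2** (Petridis and Kehagias). *Under (2), (3), A1 and A2,*

$$\Pr\left(\frac{N_{21}(t)}{N_{11}(t)}\to0\ \text{ and }\ \frac{N_{12}(t)}{N_{22}(t)}\to0\ \Big|\ E_+\right)=1,$$

$$\Pr\left(\frac{N_{11}(t)}{N_{21}(t)}\to0\ \text{ and }\ \frac{N_{22}(t)}{N_{12}(t)}\to0\ \Big|\ E_-\right)=1.$$

Whichever matching is chosen, each module receives a vanishing proportion of its data from the other source. The only limit theorem we need is the following.

**Lemma.** *If $A_s\in\mathcal F_s$ for $s=1,2,\dots$, then with probability one*

$$\frac1t\sum_{s=1}^t\big[\mathbf 1_{A_s}-\Pr(A_s\mid\mathcal F_{s-1})\big]\to0 .$$

*Proof.* Call the sum $S_t$. Its terms are bounded by $1$ in absolute value, and each has mean zero given the earlier ones. They are therefore orthogonal, and $\mathrm E S_t^2\le t$. Hence $\mathrm E\sum_k(S_{k^2}/k^2)^2\le\sum_kk^{-2}<\infty$, so $S_{k^2}/k^2\to0$ with probability one. For $k^2\le t<(k+1)^2$ we have $|S_t|/t\le(|S_{k^2}|+2k)/k^2$. ∎

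**Proof of Theorems 1 and 2.** For a bounded sequence write $\langle a_s\rangle=\limsup_{t\to\infty}\frac1t\sum_{s=1}^ta_s$. By the Lemma, with probability one,

$$\langle\mathbf 1_{A_s}\rangle=\langle\Pr(A_s\mid\mathcal F_{s-1})\rangle. \tag{4}$$

We apply the Lemma to countably many sequences of events, so we may discard one null set and work on a fixed sample path.

*Step 1: every state has frequency zero.* Put $v_n=\langle\mathbf 1_{\{X(s-1)=n\}}\rangle\in[0,1]$. A move $n\to n+1$ at time $s$ has conditional probability $p_n\mathbf 1_{\{X(s-1)=n\}}$, so by (4) such moves have upper frequency $p_nv_n$. Likewise, the moves $n+1\to n$ have upper frequency $q_{n+1}v_{n+1}$. The two kinds of move alternate, so their counts never differ by more than one. Hence

$$p_nv_n=q_{n+1}v_{n+1}. \tag{5}$$

Iterating, for every $m>n$ we get

$$v_n=v_m\prod_{k=n}^{m-1}\frac{q_{k+1}}{p_k}\le\prod_{k=n}^{m-1}\frac{q_{k+1}}{p_k}.$$

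The factors tend to $0$ as $k\to+\infty$. Letting $m\to\infty$ gives $v_n=0$ for every $n\in\mathbb Z$.

*Step 2: moves towards the origin have frequency zero.* Let $A_s=\{|X(s)|<|X(s-1)|\}$. Its conditional probability is $r_{X(s-1)}$, where $r_n=q_n$ for $n>0$, $r_n=p_n$ for $n<0$, and $r_0=0$. For each $\varepsilon>0$ only finitely many states have $r_n>\varepsilon$. By (4), the subadditivity of $\limsup$, and Step 1,

$$\langle\mathbf 1_{A_s}\rangle=\langle r_{X(s-1)}\rangle\le\varepsilon+\sum_{n:\,r_n>\varepsilon}v_n=\varepsilon .$$

Thus $\langle\mathbf 1_{A_s}\rangle=0$. Since $|X(t)|=t-2\sum_{s\le t}\mathbf 1_{A_s}$, we get $|X(t)|/t\to1$. The walk cannot change sign without visiting $0$, so

$$X(t)/t\to1\qquad\text{or}\qquad X(t)/t\to-1. \tag{6}$$

This proves Theorem 1.

*Step 3: counting.* The Lemma, applied to the events $\{Z(s)=i\}$, gives $(N_{i1}(t)+N_{i2}(t))/t\to\pi_i$. By (1) and (6), the counts $N_{12}$ and $N_{21}$ are $o(t)$ on $E_+$, while $N_{11}$ and $N_{22}$ are $o(t)$ on $E_-$. Therefore

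$$\frac1t\begin{pmatrix}N_{11}(t)&N_{12}(t)\\N_{21}(t)&N_{22}(t)\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}\pi_1&0\\0&\pi_2\end{pmatrix}\text{ on }E_+,\qquad\begin{pmatrix}0&\pi_1\\\pi_2&0\end{pmatrix}\text{ on }E_-.$$

As $\pi_1,\pi_2>0$, Theorem 2 follows by taking ratios. ∎

**Remark.** Both conditioning events in Theorem 2 have positive probability. Choose $K\ge1$ with $q_n\le1/8$ for all $n\ge K$. At most $4^j$ paths from $K$ first reach $K-1$ at step $2j+1$, and each has probability at most $8^{-(j+1)}$. These bounds sum to $1/4$ over $j\ge0$. So with probability at least $\frac34p_0\cdots p_{K-1}>0$ the walk climbs to $K$ and never falls below it. By Theorem 1, $\Pr(E_+)>0$. The argument for $E_-$ is symmetric.

**Arbitrary switching.** Steps 1 and 2 really need only bounds on the conditional probabilities of the moves. At the price of one more positivity condition, the proof therefore covers two sources which switch periodically, or in any manner depending on the past.

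**Theorem 3.** *Assume (3), A1, A2 and $g(n)<1$ for all $n$, but not (2). Then (6) holds with probability one. Suppose also that, with probability one, $\liminf_t\,(N_{i1}(t)+N_{i2}(t))/t>0$ for $i=1,2$. Then the two pairs of limits in Theorem 2 hold almost surely on $E_+$ and on $E_-$, respectively.*

*Proof.* Let $a_n$ and $b_n$ be the smaller and the larger of $f(n)$ and $1-g(n)$. Then $a_n>0$ for all $n$, $a_n\to1$ as $n\to+\infty$, and $b_n\to0$ as $n\to-\infty$. By (3), the conditional probability of an upward move from $n$ lies in $[a_n,b_n]$.

In Step 1, equation (5) becomes $a_nv_n\le(1-a_{n+1})v_{n+1}$, and iteration again gives $v_n=0$. In Step 2, take $r_n=1-a_n$ for $n>0$ and $r_n=b_n$ for $n<0$. Then $\Pr(A_s\mid\mathcal F_{s-1})\le r_{X(s-1)}$, and (6) follows as before. Finally, by (1) and (6), the numerators of the relevant ratios are $o(t)$. By the assumption on the sources, each denominator is then eventually at least a positive multiple of $t$. ∎

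## 4 Conclusion

Both convergence theorems of [1] follow, under their original conditions, from the balance equation (5). A positive frequency at one state would force frequencies greater than one at higher states. The walk therefore spends almost all of its time far from the origin, where almost every move is outward. Transience comes out as a consequence, so the harmonic function, the martingale convergence theorem and the auxiliary Bernoulli processes can all be dispensed with. Our results concern two sources and two modules; we make no claim about the extension to many sources, which is discussed only informally in [1].
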